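\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xd}{x^\dagger}

\begin{document}
\title{The $Q$-linear rate and Fej\'er monotonicity\\ of the golden ratio algorithm for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The golden ratio algorithm is known to converge $R$-linearly for strongly pseudomonotone equilibrium problems. We show that, up to an explicit stepsize and with a suitable start, its averaged iterates approach the solution by a fixed factor at every step, and that they never converge faster than $\varphi^{-n}$, where $\varphi$ is the golden ratio. Examples show that the stepsize bound for $Q$-linear convergence is exact. For $L$-Lipschitz mixed variational inequalities it is Malitsky's original bound $\varphi/(2L)$. For bifunctions with Lipschitz-type constants $c_1=c_2=c$ it is $\varphi/(2\sqrt5\,c)$, which lies strictly inside the known range of $R$-linear convergence.
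\end{abstract}

\section{Introduction}\label{intro}

The equilibrium problem (EP) of Blum and Oettli \cite{BO} describes convex programs, variational inequalities and Nash equilibria by a single inequality, so that one convergence theorem serves all these models. This paper studies how one iterative method for problem (EP), the golden ratio algorithm (GRA), approaches the solution.

The classical methods are the proximal point method \cite{Mo} and the extragradient method \cite{FA,QMH}. Both are Fej\'er monotone: no iteration increases the distance to a solution. At each iteration, however, the first solves an auxiliary equilibrium problem and the second solves two convex programs. Algorithm GRA needs only one convex program. Malitsky \cite{M} introduced it for monotone $L$-Lipschitz mixed variational inequalities, with a stepsize $\lambda\le\varphi/(2L)$, where $\varphi=\frac{1+\sqrt5}{2}$. Vinh \cite{V} extended it to pseudomonotone bifunctions with Lipschitz-type constants $c_1,c_2$. The algorithm generates points $x_n$ and their running averages $\bar x_n$. Its analysis shows the decrease of an energy, in which a multiple of $\|x_n-x_{n-1}\|^2$ is added to the squared distance from $\bar x_n$ to a solution $\xd$.

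Hieu \cite{H} proved two facts about strongly pseudomonotone problems. With diminishing stepsizes, the averages need not satisfy $\|\bar x_{n+1}-\xd\|\le q\|\bar x_n-\xd\|$ for any $q<1$. With a fixed stepsize $\lambda<\varphi/(4\max\{c_1,c_2\})$, the convergence is $R$-linear. The rates obtained for variable stepsizes \cite{HCX,HSM} and under error bounds \cite{M,STV} are $R$-linear too. The papers \cite{ABM,STV} enlarge the range of the averaging parameter, again by means of energies with additional terms.

The two facts in \cite{H} concern different properties. Diminishing stepsizes are shown to lack a $Q$-linear rate, but the fixed stepsize is not shown to have one. This leaves the following question.

\medskip
\noindent\textbf{Question:} \textit{For which fixed stepsizes do the averages of GRA converge $Q$-linearly?}
\medskip

The answer is given by the number
\begin{equation}\label{star}
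\lambda^*=\frac{\varphi^2}{2(\varphi^2c_1+c_2)}\quad\text{if } c_2\le\varphi^2c_1,
\qquad
\lambda^*=\frac{\varphi}{4\sqrt{c_1c_2}}\quad\text{if } c_2\ge\varphi^2c_1 .
\end{equation}
If $\lambda\le\lambda^*$ and $\bar x_0$ is computed from one subgradient at $x_1$, then the distance from $\bar x_n$ to the solution contracts at every step. For merely pseudomonotone problems, $\{\bar x_n\}$ is Fej\'er monotone (Theorem \ref{T1}). For mixed variational inequalities and $\lambda L<\varphi/2$, the usual start $\bar x_0=x_1$ gives the same conclusions after a number of steps that depends only on $\lambda L$ (Theorem \ref{T2}). Conversely, if $c_1\le c_2$ and $\lambda>\lambda^*$, then the ratios of consecutive errors can be unbounded along a convergent run (Theorem \ref{T3}). In particular, Malitsky's bound $\varphi/(2L)$, which was obtained as a sufficient condition for convergence, is the exact threshold for Fej\'er monotonicity and for $Q$-linear convergence.

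The proofs combine the energy inequality of \cite{M,V,H} with a new inequality, by which the increments of the algorithm cannot leave a certain quadratic cone. Invariant cones are a standard tool in the theory of inertial manifolds \cite{MS}, and the idea that a multistep method eventually behaves like a one-step method goes back to Kirchgraber \cite{K}. The closest arguments that we know in optimization concern unconstrained monotone equations. Chavdarova, Jordan and Zampetakis \cite{CJZ} compare consecutive residuals of the optimistic gradient method with small stepsizes. Li \cite{Li} derives a Fej\'er inequality for a single-call method with Polyak stepsizes from a condition on consecutive residuals.

Sect.~\ref{pre} fixes the assumptions and records two lemmas. The positive results are proved in Sect.~\ref{main}, and the examples are constructed in Sect.~\ref{ex}.

\section{Preliminaries}\label{pre}

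Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:C\times C\to\R$ is such that $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$. We consider the problem
\[
\text{find } \xd\in C \text{ such that } f(\xd,y)\ge0\quad\forall y\in C, \tag{EP}
\]
and assume that it has a solution $\xd$. We write $\beta=1/\varphi$, so that $\beta+\beta^2=1$ and $1+\beta=\varphi$. For a convex lower semicontinuous $G:C\to\R$, the point $\prox_G(z)$ is the minimizer of $G+\frac12\|\cdot-z\|^2$ over $C$.

\begin{lemma}[see \cite{BC}]\label{prox}
A point $x\in C$ equals $\prox_G(z)$ if and only if $\ip{z-x}{y-x}\le G(y)-G(x)$ for all $y\in C$.
\end{lemma}

The invariant cone comes from the next computation.

\begin{lemma}\label{cone}
Let $a,b>0$, $\tau=2a+2\beta^2b$ and $\Phi(u,v)=\|u\|^2-2\beta a\|v\|^2$. If $u'=\beta u+\beta^2v'$ and $\ip{u-v'}{v'}\ge-a\|v\|^2-b\|v'\|^2-\epsilon$, then
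\[
\varphi^2\Phi(u',v')\ge\Phi(u,v)+\varphi(1-\tau)\|v'\|^2-2\beta\epsilon .
\]
\end{lemma}

\begin{proof}
We have $\varphi^2\|u'\|^2=\|u+\beta v'\|^2=\|u\|^2+2\beta\ip{u-v'}{v'}+\varphi\|v'\|^2$. Insert the hypothesis and subtract $2\varphi a\|v'\|^2$.
\end{proof}

We shall use the following conditions, in which all points range over $C$.

\medskip
\noindent(SP): there is $\gamma>0$ such that $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

\smallskip
\noindent(LC): there are $c_1,c_2>0$ such that $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$.

\smallskip
\noindent(AL): there is $L>0$ such that $f(x,u)-f(x,v)-f(y,u)+f(y,v)\le L\|x-y\|\|u-v\|$.
\medskip

Condition (SP) is strong pseudomonotonicity, and with $\gamma=0$ it becomes pseudomonotonicity. It holds if $f$ is strongly monotone, that is, if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$. The Lipschitz-type conditions (LC) and (AL) are due to Mastroeni \cite{Ma} and Antipin \cite{A}. Taking $u=z$ and $v=y$ shows that (AL) implies (LC) whenever $4c_1c_2=L^2$. Under (AL) we choose $c_1=\beta L/2$ and $c_2=\varphi L/2$, which gives $\lambda^*=\varphi/(2L)$.

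Condition (AL) holds for mixed variational inequalities, where $f(x,y)=\ip{F(x)}{y-x}+G(y)-G(x)$ and $F$ is $L$-Lipschitz. It also holds, with $L=\|P-Q\|$, for the bifunctions $\ip{Px+Qy+q}{y-x}$ with symmetric $Q$ used in the experiments of \cite{H}.

A sequence $\{z_n\}$ converges to $z$ \emph{$Q$-linearly} if there is $q<1$ such that $\|z_{n+1}-z\|\le q\|z_n-z\|$ for all large $n$. It converges \emph{$R$-linearly} if $\|z_n-z\|=O(q^n)$ for some $q<1$.

\section{The $Q$-linear rate of convergence of GRA}\label{main}

\begin{algorithm}[GRA \cite{M,V,H}]\label{alg}\ \\
\textbf{Initialization:} Take $\lambda>0$, $x_1\in C$ and $\bar x_0\in H$.\\
\textbf{Iterative Steps:} For $n\ge1$, compute
\[
\bar x_n=\beta\bar x_{n-1}+\beta^2x_n,\qquad x_{n+1}=\prox_{\lambda f(x_n,\cdot)}(\bar x_n).
\]
\end{algorithm}

We single out two starting rules:
\[
\text{(S1): }\ \bar x_0=x_1+\lambda g\ \text{ with } g\in\partial f(x_1,\cdot)(x_1),
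\qquad\qquad
\text{(S2): }\ \bar x_0=x_1 .
\]
In (S1) we require $\ip{g}{y-x_1}\le f(x_1,y)$ for all $y\in C$. For a variational inequality one can take $g=F(x_1)$, which the first iteration computes anyway. Under (S1) we put $x_0=x_1$. Lemma \ref{prox} then gives $x_1=\prox_{\lambda f(x_0,\cdot)}(\bar x_0)$.

Rule (S2) is the usual one, but no stepsize makes it monotone from the outset. Indeed, let $C=\R^2$ and $f(x,y)=\ip{Jx+\gamma x}{y-x}$, where $J$ is the rotation by $\pi/2$. Then $\xd=0$ and $\|\bar x_2\|^2=\big((1-\beta^2\lambda\gamma)^2+\beta^4\lambda^2\big)\|\bar x_1\|^2$, and the factor exceeds $1$ for small $\gamma$.

Under (LC), set
\[
t=\min\big\{1,\varphi\sqrt{c_1/c_2}\big\},\qquad a=\lambda c_1/t,\qquad b=\lambda c_2t,\qquad \tau=2a+2\beta^2b .
\]
By \eqref{star}, $\tau=\lambda/\lambda^*$. Since $b\le\varphi^2a$, we have $4\beta^2b\le\tau$, and so $2b<\varphi$ whenever $\tau\le1$. With $\Phi$ as in Lemma \ref{cone}, define
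\[
u_n=\bar x_n-\bar x_{n-1},\qquad v_n=x_n-x_{n-1},\qquad w_n=\bar x_{n-1}-x_n,\qquad E_n=\Phi(u_n,v_n).
\]
The definition of $\bar x_n$ gives
\begin{equation}\label{id}
u_n=-\beta^2w_n,\qquad \bar x_n-x_n=\beta w_n,\qquad w_{n+1}=\beta w_n-v_{n+1},\qquad u_{n+1}=\beta u_n+\beta^2v_{n+1}.
\end{equation}

In the next lemma, \eqref{A} is the cone inequality. The estimate \eqref{B} is the energy inequality of \cite{M,V,H}, apart from the parameter $t$.

\begin{lemma}\label{two}
Assume (LC) and (SP), where $\gamma=0$ is allowed, and let $\lambda>0$. For all $n\ge2$, and also for $n=1$ under (S1),
\begin{equation}\label{A}
\varphi^2E_{n+1}\ge E_n+\varphi(1-\tau)\|v_{n+1}\|^2
\end{equation}
and
\begin{equation}\label{B}
\begin{split}
\varphi^2\big(\|\bar x_n-\xd\|^2-\|\bar x_{n+1}-\xd\|^2\big)\ge{}&\beta\|w_n\|^2-2a\|v_n\|^2\\
&+(\varphi-2b)\|v_{n+1}\|^2+2\lambda\gamma\|x_n-\xd\|^2 .
\end{split}
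\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{prox}, for $m\ge2$, and also for $m=1$ under (S1),
\begin{equation}\label{opt}
\ip{w_m}{y-x_m}\le\lambda\big(f(x_{m-1},y)-f(x_{m-1},x_m)\big)\quad\forall y\in C .
\end{equation}
Let $z=x_n+tv_{n+1}\in C$. The convexity of $f(x_n,\cdot)$ and (LC) give
\[
tf(x_n,x_{n+1})\ge f(x_n,z)\ge f(x_{n-1},z)-f(x_{n-1},x_n)-c_1\|v_n\|^2-c_2t^2\|v_{n+1}\|^2 .
\]
Multiplying by $\lambda/t$ and using \eqref{opt} with $m=n$ and $y=z$, we obtain
\begin{equation}\label{key}
\lambda f(x_n,x_{n+1})\ge\ip{w_n}{v_{n+1}}-a\|v_n\|^2-b\|v_{n+1}\|^2 .
\end{equation}

With $m=n+1$ and $y=x_n$, the relation \eqref{opt} reads $\ip{w_{n+1}}{v_{n+1}}\ge\lambda f(x_n,x_{n+1})$. Since $w_{n+1}-w_n=u_n-v_{n+1}$, it follows from \eqref{key} that
\[
\ip{u_n-v_{n+1}}{v_{n+1}}\ge-a\|v_n\|^2-b\|v_{n+1}\|^2 .
\]
Lemma \ref{cone} with $\epsilon=0$ now gives \eqref{A}.

Next, $\bar x_n=x_{n+1}+w_{n+1}$ and $\bar x_{n+1}=x_{n+1}+\beta w_{n+1}$. Hence, for every $n\ge0$,
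\begin{equation}\label{dist}
\varphi^2\big(\|\bar x_n-\xd\|^2-\|\bar x_{n+1}-\xd\|^2\big)=2\ip{w_{n+1}}{x_{n+1}-\xd}+\varphi\|w_{n+1}\|^2 .
\end{equation}
As $f(\xd,x_n)\ge0$, condition (SP) and \eqref{opt} with $m=n+1$ and $y=\xd$ yield
\begin{equation}\label{sp}
\ip{w_{n+1}}{x_{n+1}-\xd}\ge\lambda f(x_n,x_{n+1})+\lambda\gamma\|x_n-\xd\|^2 .
\end{equation}
Moreover, $\varphi\|w_{n+1}\|^2=\beta\|w_n\|^2-2\ip{w_n}{v_{n+1}}+\varphi\|v_{n+1}\|^2$ by \eqref{id}. Substituting this, \eqref{sp} and \eqref{key} into \eqref{dist}, we get \eqref{B}.
\end{proof}

\begin{theorem}\label{T1}
Assume (SP) and (LC). Let $0<\lambda\le\lambda^*$, and start Algorithm \ref{alg} by rule (S1). Then, for every $n\ge0$,
\begin{equation}\label{Q}
\|\bar x_{n+1}-\xd\|^2\le\theta\,\|\bar x_n-\xd\|^2,\qquad\text{where }\ \theta=\frac{1+2\lambda\gamma/\varphi}{1+2\lambda\gamma},
\end{equation}
and
\begin{equation}\label{low}
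\varphi\|\bar x_n-\xd\|\ge\|\bar x_n-x_n\|\ge\lambda\|g\|\varphi^{-n}.
\end{equation}
If $f$ is only pseudomonotone, the same holds with $\theta=1$ for every solution $\xd$.
\end{theorem}

\begin{proof}
By \eqref{id} and $\beta=\beta^2+\beta^3$,
\[
\beta\|w_n\|^2-2a\|v_n\|^2=\|\bar x_n-x_n\|^2+\varphi E_n .
\]
Since $2b<\varphi$, the relation \eqref{B} shows that $E_n\ge0$ implies
\begin{equation}\label{C}
\varphi^2\big(\|\bar x_n-\xd\|^2-\|\bar x_{n+1}-\xd\|^2\big)\ge\|\bar x_n-x_n\|^2+2\lambda\gamma\|x_n-\xd\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, the right-hand side is at least $\frac{2\lambda\gamma}{1+2\lambda\gamma}\|\bar x_n-\xd\|^2$. Thus \eqref{C} implies \eqref{Q}. Up to this point the starting rule has played no role.

Under (S1) we have $v_1=0$ and $w_1=\lambda g$, so $E_1=\beta^4\lambda^2\|g\|^2$. Since $\tau\le1$, the relation \eqref{A} gives
\[
E_n\ge\beta^{2n+2}\lambda^2\|g\|^2\ge0\quad\forall n\ge1 .
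\]
Hence \eqref{C} holds for $n\ge1$. For $n=0$ it follows from \eqref{dist} and \eqref{sp}, because $f(x_0,x_1)=0$. This proves \eqref{Q} and the first inequality in \eqref{low}. The second one is an equality for $n=0$. For $n\ge1$ it follows from $\|\bar x_n-x_n\|^2=\varphi^2\|u_n\|^2\ge\varphi^2E_n$.
\end{proof}

\begin{remark}
If $g\ne0$, then by \eqref{low} the stopping criterion $x_{n+1}=x_n=\bar x_n$ of \cite{H} is never met. The rate $\varphi^{-n}$ is attained: for $C=[0,\infty)$, $f(x,y)=(1+x)(y-x)$, $x_1=0$ and $g=1$, we get $\bar x_n=\lambda\varphi^{-n}$. The factor $\theta$ is exact to first order in $\lambda$. Indeed, for $f(x,y)=x(y-x)$ on $\R$ we have $\gamma=1$, and the characteristic equation of the iteration is $z^2=(1-\lambda)z+\beta\lambda$. Its dominant root and $\sqrt\theta$ both equal $1-\beta^2\lambda+O(\lambda^2)$.
\end{remark}

We turn to other starting points. The sign of $E_n$ can be checked during the computation, and it tells us when the monotone phase has begun.

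\begin{theorem}\label{T2}
Assume (SP) and (LC), and let $\tau=\lambda/\lambda^*<1$.
\begin{itemize}
\item[\rm(i)] Let $\bar x_0$ and $x_1$ be arbitrary. If $E_N\ge0$ for some $N\ge2$, then \eqref{Q} holds for all $n\ge N$. Otherwise $\|\bar x_n-\xd\|=O\big((\sqrt\tau/\varphi)^n\big)$.
\item[\rm(ii)] Assume (AL), so that $\tau=2\lambda L/\varphi$, and use rule (S2). Then \eqref{Q} holds for all $n\ge3$ such that $26\,\tau^{n-3}\le(1-\tau)^2$. This remains true, with $\theta=1$, if $f$ is only pseudomonotone.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\delta=1-\tau$. If $E_N\ge0$, then \eqref{A} gives $E_n\ge0$ for all $n\ge N$, and \eqref{Q} follows as in Theorem \ref{T1}.

Suppose that $E_N<0$ for some $N\ge3$. Then $E_2,\dots,E_N$ are all negative. For $2\le n<N$ we have $|E_{n+1}|\le2\beta a\|v_{n+1}\|^2\le\beta\tau\|v_{n+1}\|^2$, so \eqref{A} gives
\[
|E_n|\ge\varphi^2|E_{n+1}|+\varphi\delta\|v_{n+1}\|^2\ge\frac{\varphi^2}{\tau}|E_{n+1}| .
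\]
Consequently
\begin{equation}\label{fast}
\varphi\delta\|v_N\|^2\le|E_{N-1}|\le(\tau\beta^2)^{N-3}|E_2|,\qquad \|u_N\|^2\le2\beta a\|v_N\|^2 .
\end{equation}
If this holds for every $N\ge3$, then $v_n\to0$ and $\{\bar x_n\}$ converges at the stated rate. By \eqref{id}, $\{x_n\}$ has the same limit. Letting $n\to\infty$ in \eqref{B} shows that this limit is $\xd$.

(ii) Here $a=\tau/4$ and $2\sqrt{ab}=\kappa$, where $\kappa=\lambda L<0.81$. Suppose that $E_N<0$ for some $N\ge3$. It suffices to show that $\delta^2<26\,\tau^{N-3}$. By \eqref{fast} the algorithm almost comes to rest at $x_N$, and we shall use Lemma \ref{cone} a second time to show that it cannot do so too quickly.

Put $\eta=\|v_N\|$. Since $\bar x_1=x_1$, we have $u_2=\beta^2v_2$, and so $0<|E_2|\le(\beta/2-\beta^4)\|v_2\|^2\le\|v_2\|^2/6$. Thus $v_2\ne0$, and \eqref{fast} and \eqref{id} give
\begin{equation}\label{eta}
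\eta^2\le\frac{(\tau\beta^2)^{N-3}}{6\varphi\delta}\|v_2\|^2,\qquad \|w_N\|\le\sqrt{\varphi^3/2}\;\eta\le\tfrac32\eta .
\end{equation}
Let $e_n=x_n-x_N$ and $\bar e_n=\bar x_n-x_N$. For $n\ge1$, add \eqref{opt} for $(m,y)=(n+1,x_N)$ and for $(m,y)=(N,x_{n+1})$. By (AL),
\[
\ip{w_{n+1}-w_N}{e_{n+1}}\ge-\kappa\|x_n-x_{N-1}\|\|e_{n+1}\| .
\]
Since $\|x_n-x_{N-1}\|\le\|e_n\|+\eta$ and $\kappa+\frac32\le\varphi^2$, we obtain
\begin{equation}\label{en}
\ip{\bar e_n-e_{n+1}}{e_{n+1}}\ge-\big(\kappa\|e_n\|+\varphi^2\eta\big)\|e_{n+1}\| .
\end{equation}
Now $\bar e_{n+1}=\beta\bar e_n+\beta^2e_{n+1}$ and $\kappa\|e_n\|\|e_{n+1}\|\le a\|e_n\|^2+b\|e_{n+1}\|^2$. Hence Lemma \ref{cone} applies with $\epsilon=\varphi^2\eta\|e_{n+1}\|$. For $R_n=\Phi(\bar e_n,e_n)$ it gives
\[
\varphi^2R_{n+1}\ge R_n+\varphi\delta\|e_{n+1}\|^2-2\varphi\eta\|e_{n+1}\|\ge R_n-\varphi\eta^2/\delta .
\]
Since $\sum_{j\ge1}\beta^{2j}=\beta$, it follows that $R_N\ge\beta^{2N-2}R_1-\eta^2/\delta$. On the other hand, $R_N=\beta^2\|w_N\|^2\le\eta^2$ and $R_1=(1-2\beta a)\|e_1\|^2\ge\frac23\|e_1\|^2$. Therefore
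\[
\|e_1\|\le\sqrt3\,S,\qquad\text{where } S=\varphi^{N-1}\eta/\sqrt\delta\ge\varphi^2\eta .
\]
As $\bar e_1=e_1$, the relation \eqref{en} with $n=1$ gives $\|e_2\|\le(1+\kappa)\|e_1\|+S$. Thus $\|v_2\|\le\|e_1\|+\|e_2\|\le6S$. By \eqref{eta},
\[
\|v_2\|^2\le36S^2\le6\varphi^3\,\tau^{N-3}\delta^{-2}\|v_2\|^2 .
\]
Since $6\varphi^3<26$, the proof is complete.
\end{proof}

\section{Examples beyond the stepsize $\lambda^*$}\label{ex}

In this section we show that the results above fail for every larger stepsize.

\begin{theorem}\label{T3}
Let $0<c_1\le c_2$ and $\lambda>\lambda^*$, and fix one of the rules (S1), (S2). In each of the following cases there is a continuous strongly monotone bifunction which satisfies (LC) with the constants $c_1,c_2$ and has the stated property.
\begin{itemize}
\item[\rm(i)] $C$ is a half-plane. There is a bounded sequence of starts obeying the rule such that, for the run from the $N$th start, the ratio $\|\bar x_{N+1}-\xd\|/\|\bar x_N-\xd\|$ tends to infinity with $N$.
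\item[\rm(ii)] $C$ is a half-space of $\ell^2$. There is one start obeying the rule such that $\bar x_n\to\xd$ and
\[
\liminf_{n\to\infty}\varphi^n\|\bar x_n-\xd\|>0,\qquad
\limsup_{n\to\infty}\frac{\|\bar x_{n+1}-\xd\|}{\|\bar x_n-\xd\|}=+\infty .
\]
\end{itemize}
If $c_2\ge\varphi^2c_1$, the examples are mixed variational inequalities whose operator is the gradient of a strongly convex quadratic and is $2\sqrt{c_1c_2}$-Lipschitz. In particular, examples satisfying (AL) exist whenever $\lambda L>\varphi/2$.
\end{theorem}

The mechanism is already visible for $f(x,y)=x(y-x)$. The negative root of $z^2=(1-\lambda)z+\beta\lambda$ crosses $-\beta$ exactly at $\lambda=\varphi/2$. Beyond this value an oscillation can outlast the average of a coordinate held at a constraint, which decays like $\beta^n$. To reach $\lambda^*$ when $c_2<\varphi^2c_1$, we add a nonsmooth term that preserves the oscillation and lowers the Lipschitz-type constants.

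Fix $\rho\in(\beta,2/3]$ and put
\[
\mu=\frac{\rho(1+\rho)}{\rho+\beta},\qquad \sigma=\frac{\mu\rho}{1+\rho^2},\qquad k=\sigma\,\frac{1-\rho^2}{\rho^2}.
\]
Then $\varphi/2<\mu<0.87$ and $0<k<2\sigma<\mu$. As $\rho\downarrow\beta$, we have $\mu\to\varphi/2$ and $\sigma\to\varphi/(2\sqrt5)$. For $x,y\in\R$, let $D(x,y)$ be the distance from $y$ to the segment with endpoints $x$ and $-\rho x$. For $\omega\in[0,1]$, define
\[
h(x,y)=k|y-x|D(x,y),\qquad f_\omega(x,y)=\mu x(y-x)+\omega h(x,y).
\]
Note that $h(sx,sy)=s^2h(x,y)$ for all real $s$. With $\psi(x,y)=(y-x)(y+\rho x)$, we have for $x\ge0$
\begin{equation}\label{h}
h(x,y)=\begin{cases}k\psi(x,y),&y\le-\rho x,\\ 0,&-\rho x\le y\le x,\\ k(y-x)^2,&y\ge x.\end{cases}
\end{equation}
Hence $h(x,\cdot)$ is convex and nonnegative, and it vanishes at $0$ and at $x$.

\begin{lemma}\label{LCh}
The bifunction $f_\omega$ is strongly monotone with modulus $\gamma_0=\mu-k$. Moreover, $f_0$ satisfies (LC) whenever $4c_1c_2=\mu^2$, and $f_1$ satisfies (LC) with $c_1=c_2=\sigma$.
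\end{lemma}

\begin{proof}
If $xy\ge0$, then one of $D(x,y)$, $D(y,x)$ is zero and the other is at most $|x-y|$. If $xy<0$, then $D(x,y)\le|y|$ and $D(y,x)\le|x|$. In both cases $h(x,y)+h(y,x)\le k(x-y)^2$, which gives the strong monotonicity.

Put $p=x-y$ and $q=z-y$. The claim on $f_0$ follows from $f_0(x,y)+f_0(y,z)-f_0(x,z)=-\mu pq$. For $f_1$, set $T=h(x,y)+h(y,z)-h(x,z)$. We must show that
\[
\Delta:=T+\sigma(p^2+q^2)-\mu pq=T+\sigma(q-\rho p)(q-p/\rho)\ge0 .
\]
We may change the signs of $x,y,z$ simultaneously.

\emph{Case 1: $h(x,z)=0$.} Then $T\ge0$, so we may assume that $p>0$ and $\rho p<q<p/\rho$. Put $m=q-\rho p$ and $A=y+\rho x$, so that $z+\rho y=A+m$. Since $1/\rho-\rho\le1$, we have $0<m\le\min\{p,q\}$. By the definition of $D$,
\[
D(x,y)\ge\min\{p,-A\},\qquad D(y,z)\ge\min\{q,A+m\}.
\]
Both distances are nonnegative, so their sum is at least $m$. Hence
\[
T\ge k\rho pm=\sigma(1/\rho-\rho)pm\ge\sigma(p/\rho-q)m,
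\]
that is, $\Delta\ge0$.

\emph{Case 2: $h(x,z)>0$.} We have $\mu-k(1-\rho)=\sigma\big(2-(1-\rho)^2/\rho^2\big)\in[0,2\sigma]$ and $2k\le2\sigma+\mu$. Therefore each of the conditions
\begin{equation}\label{suff}
T\ge k(1-\rho)pq,\qquad\qquad pq\le0\ \text{ and }\ T\ge2kpq
\end{equation}
implies $\Delta\ge0$. We also use the identity
\begin{equation}\label{psi}
\psi(x,y)+\psi(y,z)-\psi(x,z)=(1-\rho)pq .
\end{equation}
Call a pair $(x,y)$ \emph{outward} if $0<x<y$ or $y<x<0$. By \eqref{h}, $h\le k\psi$ on outward pairs and $h=k\max\{\psi,0\}$ on all other pairs. In particular, $h(x,z)\le k\psi(x,z)$. If neither $(x,y)$ nor $(y,z)$ is outward, then \eqref{psi} gives the first condition in \eqref{suff}. Otherwise we may assume that $y>0$, and that $0<x<y$ or $z>y$. As $h(x,z)>0$, five configurations remain.
\begin{itemize}
\item[(a)] $0<x<y\le z$. Then $pq\le0$ and $T=k\big(p^2+q^2-(q-p)^2\big)=2kpq$.
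\item[(b)] $0<x<z<y$. Then $T=k\big(p^2-(q-p)^2\big)\ge kpq\ge0$.
\item[(c)] $y\le x<z$. Then $T=k\big(q^2-(q-p)^2\big)\ge kpq\ge0$.
\item[(d)] $x\le0<y<z$. Then $pq\le0$, $y\le-p$ and $h(y,z)=k\psi(y,z)-k(1+\rho)yq$. By \eqref{psi}, $T\ge k(1-\rho)pq+k(1+\rho)pq=2kpq$.
\item[(e)] $0<x<y$ and $z<-\rho x$. Then $p<0$, $(1+\rho)x<p-q$ and $h(x,y)=k\psi(x,y)+k(1+\rho)xp$. By \eqref{psi}, $T\ge k(1-\rho)pq+kp(p-q)=kp^2-k\rho pq$.
\end{itemize}
In (a)--(d), one of the conditions \eqref{suff} holds. In (e), the equalities $\sigma+k=\sigma/\rho^2$ and $\mu+k\rho=2\sigma/\rho$ give $\Delta\ge\sigma(p/\rho-q)^2\ge0$.
\end{proof}

For $\epsilon\ge0$, the bifunction $f_\omega(x,y)+\epsilon(|y|-|x|)$ on $\R$ has the same constants as $f_\omega$, and its solution is $0$. With $\lambda=1$, Algorithm \ref{alg} for this bifunction reads
\begin{equation}\label{orbit}
y_{n+1}=\prox_{\omega h(y_n,\cdot)+\epsilon|\cdot|}(\bar y_n-\mu y_n),\qquad \bar y_{n+1}=\beta\bar y_n+\beta^2y_{n+1}.
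\end{equation}
We call a solution $(\bar y_n,y_n)_{n\ge2}$ of \eqref{orbit} an \emph{$\epsilon$-orbit}. For a fixed initial pair $(\bar y_2,y_2)$, each of its terms depends continuously on $\epsilon$.

\begin{lemma}\label{orb}
{\rm(i)} If $|\bar y_2|,|y_2|\le\alpha$, then an $\epsilon$-orbit satisfies $|\bar y_n|\le2^n\alpha$ and $\sum_{n\ge2}y_n^2\le(1+10/\gamma_0)\alpha^2$. If $\epsilon>0$, then also $\sup_n\varphi^n|\bar y_n|<\infty$.

{\rm(ii)} There are numbers $r_N\in[0,\beta^2)$, $N\ge2$, such that the $0$-orbit with $(\bar y_2,y_2)=(r_N,1)$ has $\bar y_N=0$, and its term $\bar y_{N+1}$ satisfies $\varphi^N|\bar y_{N+1}|\to\infty$ as $N\to\infty$.
\end{lemma}

\begin{proof}
(i) The proximal map in \eqref{orbit} is nonexpansive and fixes $0$. Hence $\max\{|\bar y_n|,|y_n|\}$ at most doubles at each step. By Lemma \ref{LCh}, $f_\omega=(1-\omega)f_0+\omega f_1$ satisfies (LC) with $c_1=c_2=\mu/2$. So \eqref{B} holds along the orbit for $n\ge3$, with $a=b=\mu/2$. Summing it over $3\le n\le N$ gives
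\[
\varphi^2\bar y_3^2+\mu v_3^2\ge\beta\sum_{n=3}^Nw_n^2-(2\mu-\varphi)\sum_{n=4}^Nv_n^2+2\gamma_0\sum_{n=3}^Ny_n^2 .
\]
Since $v_n=\beta w_{n-1}-w_n$, we have $\sum_{n=4}^Nv_n^2\le\varphi^2\sum_{n=3}^Nw_n^2$. Also $0<2\mu-\varphi<\beta^3$. Therefore $2\gamma_0\sum_{n=3}^Ny_n^2\le(4\varphi^2+9\mu)\alpha^2\le20\alpha^2$.

In particular $y_n\to0$, and hence $\bar y_n\to0$. If $\epsilon>0$, then $|\bar y_n-\mu y_n|\le\epsilon$ for all large $n$. For these $n$ we get $y_{n+1}=0$ and $\bar y_{n+1}=\beta\bar y_n$.

(ii) For $r\in[0,\beta^2\mu]$, let $\zeta(r)=\prox_{\omega h(1,\cdot)}(r-\mu)$. This function is continuous and nondecreasing. Put $r_*=\mu-\rho=\beta^2\mu/(1+\rho)$. By \eqref{h}, $\zeta(r)=r-\mu<0$ for $r\ge r_*$, and consequently $\zeta(r)\le-\rho$ for $r\le r_*$. By homogeneity, if $\bar y_n=ry_n$ in a $0$-orbit, then
\[
y_{n+1}=\zeta(r)y_n,\qquad \bar y_{n+1}=\Psi(r)y_{n+1},\qquad\text{where }\Psi(r)=\beta^2+\frac{\beta r}{\zeta(r)} .
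\]
We have $\Psi(0)=\beta^2>\beta^2\mu$, $\Psi(r_*)=r_*$ and $\Psi(\beta^2\mu)=0$. Starting from $r_2=0$, the intermediate value theorem therefore gives points $r_N\in[0,\beta^2\mu]$ which lie alternately to the left and to the right of $r_*$ and satisfy $\Psi(r_{N+1})=r_N$. Furthermore,
\begin{align*}
\Psi(r)-r_*&\ge\frac\beta\rho(r_*-r)&&\text{for } r\le r_*,\\
r_*-\Psi(r)&=\frac{\beta\mu(r-r_*)}{\rho(\mu-r)}\ge\frac{\beta\mu}{\rho^2}(r-r_*)&&\text{for } r\ge r_* .
\end{align*}
Thus $|r_{N+2}-r_*|\le\frac{\rho^3}{\beta^2\mu}|r_N-r_*|$. Since $\rho^3\le8/27<\beta/2<\beta^2\mu$, we obtain $r_N\to r_*$, and so $|\zeta(r_N)|\to\rho>\beta$. The $0$-orbit from $(r_N,1)$ has $\bar y_N=r_2y_N=0$ and $\bar y_{N+1}=\beta^2\prod_{j=2}^N\zeta(r_j)$. No factor vanishes, and the claim follows.
\end{proof}

The orbits in Lemma \ref{orb}(ii) need not obey our starting rules. We reach them by adding one constrained coordinate, which acts on the others only in the first iteration.

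\begin{proof}[Proof of Theorem \ref{T3}]
The algorithm and both rules depend only on $\lambda f$. We may therefore assume that $\lambda=1>\lambda^*$.

\emph{Step 1: the constants.} If $c_2\ge\varphi^2c_1$, take $\omega=0$. By Lemma \ref{LCh}, $f_0$ satisfies (LC) with the pair of constants $\frac{2\mu}{\varphi}\lambda^*(c_1,c_2)$. If $c_1\le c_2<\varphi^2c_1$, then \eqref{star} shows that, for some $\omega\in(0,1]$,
\[
\lambda^*(c_1,c_2)=(1-\omega)\Big(\frac14,\frac{\varphi^2}4\Big)+\omega\Big(\frac{\varphi}{2\sqrt5},\frac{\varphi}{2\sqrt5}\Big).
\]
For this $\omega$, the bifunction $f_\omega$ satisfies (LC) with the pair $(1-\omega)(\beta\mu/2,\varphi\mu/2)+\omega(\sigma,\sigma)$.

In both cases the pair tends to $\lambda^*(c_1,c_2)$ as $\rho\downarrow\beta$. So we can fix $\rho$ and $\eta\in(0,\gamma_0/2)$ such that $f_\omega$ satisfies (LC) with the constants $c_1-\eta$ and $c_2-\eta$. In the first case $\varphi/2<2\sqrt{c_1c_2}$, and we also arrange that $\mu+2\eta\le2\sqrt{c_1c_2}$.

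\emph{Step 2: the bifunction and the start.} Let $H_0$ be $\R$ or $\ell^2$, with coordinates indexed by $j$. Suppose that we are given numbers $\nu_j\in[0,\beta^2)$ and square summable numbers $\alpha_j>0$ and $\epsilon_j\ge0$. For $n\ge2$, let $\bar y_n,y_n\in H_0$ be the vectors whose $j$th coordinates form the $\epsilon_j$-orbit from $(\nu_j\alpha_j,\alpha_j)$. By Lemma \ref{orb}(i), $\sum_n\|y_n\|^2<\infty$, and hence $\bar y_n\to0$. Define $\bar y_1^j=\varphi(\nu_j-\beta^2)\alpha_j\in(-\alpha_j,0)$, so that $\bar y_2=\beta\bar y_1+\beta^2y_2$. Define also
\[
y_1^j=\frac{\beta\nu_j+\beta^2+2\beta\omega k}{1+2\beta\omega k}\,\alpha_j\in(0,\alpha_j)\ \text{ under (S1)},\qquad y_1^j=\bar y_1^j\ \text{ under (S2)}.
\]
Since $|y_1^j|<\alpha_j$, the function $h(y_1^j,\cdot)$ has a derivative $h_j\in[0,3k\alpha_j]$ at $\alpha_j$. Put
\[
d^j=\alpha_j-\bar y_1^j+\mu y_1^j+\omega h_j+\epsilon_j>0,\qquad e=d/\|d\|,\qquad s_1=\|d\|/\eta,
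\]
and let
\[
\tilde f(y,z)=\sum_j\big[f_\omega(y^j,z^j)+\epsilon_j(|z^j|-|y^j|)\big].
\]
As $|f_\omega(x,y)|$ is bounded by a multiple of $x^2+y^2$, the bifunction $\tilde f$ is finite and continuous on $H_0\times H_0$. The vector $d\in H_0$ was chosen so that
\begin{equation}\label{kick}
\prox_{\tilde f(y_1,\cdot)}(\bar y_1+d)=y_2 .
\end{equation}

On $C=[0,\infty)\times H_0$, for a constant $M>0$ to be fixed below, define
\[
f\big((s,y),(s',y')\big)=\tilde f(y,y')+\big(M+\eta s-\eta\ip{e}{y}\big)(s'-s)-\eta s\ip{e}{y'-y}.
\]
The added terms come from an affine operator with linear part $B(s,y)=\eta(s-\ip{e}{y},-se)$. This $B$ is self-adjoint, $\|B\|\le2\eta$, and $\ip{B(s,y)}{(s,y)}\ge\frac\eta2s^2-2\eta\|y\|^2$. Hence $f$ is strongly monotone and satisfies (LC) with $c_1,c_2$. Its solution is $\xd=0$. If $\omega=0$, then $f$ defines a mixed variational inequality of the kind described in the theorem, with Lipschitz constant $\mu+2\eta$.

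Take $x_1=(s_1,y_1)$. Under (S2), $\bar x_1=(\bar s_1,\bar y_1)$ with $\bar s_1=s_1$. Under (S1), use the subgradient
\[
g=\Big(M+\eta s_1-\eta\ip{e}{y_1},\ \big(\mu y_1^j+\epsilon_j-d^j\big)_j\Big).
\]
Then $\bar x_1=x_1+\beta g$. Here $h_j=2k(\alpha_j-y_1^j)$, and the definition of $y_1^j$ gives
\[
y_1^j+\beta\big(\bar y_1^j-\alpha_j-\omega h_j\big)=\beta^2\bar y_1^j+\beta\bar y_1^j=\bar y_1^j .
\]
So again $\bar x_1=(\bar s_1,\bar y_1)$, now with $\bar s_1=s_1+\beta(M+\eta s_1-\eta\ip{e}{y_1})$. Let $\Lambda=\sup_{n\ge1}\|y_n\|$. Under either rule we have $0<\bar s_1\le M-\eta\Lambda$ as soon as $M$ is large enough in terms of $\eta$ and of upper bounds for $s_1$ and $\Lambda$. Fix such an $M$.

From $x_n=(s,y)$ and $\bar x_n=(\bar s,\bar y)$, the algorithm produces
\[
x_{n+1}=\Big(\max\big\{0,\ \bar s-M-\eta s+\eta\ip{e}{y}\big\},\ \prox_{\tilde f(y,\cdot)}(\bar y+\eta se)\Big).
\]
Using \eqref{kick} for the first step and \eqref{orbit} for the later ones, we obtain by induction
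\begin{equation}\label{run}
x_n=(0,y_n),\qquad \bar x_n=(\beta^{n-1}\bar s_1,\bar y_n)\qquad\forall n\ge2 .
\end{equation}

\emph{Step 3: proof of (i).} Take $H_0=\R$, $\alpha_1=1$, $\epsilon_1=0$ and $\nu_1=r_N$. Then $e=1$, and $s_1$ and $\Lambda$ are bounded independently of $N$. Thus one constant $M$, and hence one bifunction, serves all $N$, and the starts are bounded. By \eqref{run} and Lemma \ref{orb}(ii),
\[
\frac{\|\bar x_{N+1}\|}{\|\bar x_N\|}\ge\frac{\varphi^{N-1}|\bar y_{N+1}|}{M}\to\infty .
\]

\emph{Step 4: proof of (ii).} Take $H_0=\ell^2$ and $N_0=1$. We choose the coordinates one after another, each with $\epsilon_j>0$. Suppose that this has been done for all $i<j$. By Lemma \ref{orb}(i), the number
\[
S_j=1+\sum_{i<j}\sup_{n\ge2}\varphi^n|\bar y_n^i|
\]
is finite. Put $\alpha_j=2^{-j}4^{-N_{j-1}}$. By Lemma \ref{orb}(ii) and homogeneity, there is $N_j>N_{j-1}$ such that, with $\nu_j=r_{N_j}$, the $0$-orbit from $(\nu_j\alpha_j,\alpha_j)$ satisfies
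\begin{equation}\label{jump}
\varphi^{N_j}|\bar y^j_{N_j}|<2^{-j},\qquad \varphi^{N_j}|\bar y^j_{N_j+1}|>jS_j .
\end{equation}
By continuity, we can choose $\epsilon_j\in(0,2^{-j})$ so that \eqref{jump} also holds for the $\epsilon_j$-orbit.

Apply Step 2 to these data. For $i>j$, Lemma \ref{orb}(i) gives $\varphi^{N_j}|\bar y^i_{N_j}|\le4^{N_j}\alpha_i\le2^{-i}$. Hence $\varphi^{N_j}\|\bar y_{N_j}\|\le S_j$. By \eqref{run} and \eqref{jump},
\[
\frac{\|\bar x_{N_j+1}\|}{\|\bar x_{N_j}\|}\ge\frac{jS_j}{S_j+\varphi M}\ge\frac{j}{1+\varphi M}\to\infty .
\]
Finally, \eqref{run} shows that $\bar x_n\to0$ and $\varphi^n\|\bar x_n\|\ge\varphi\bar s_1>0$.
\end{proof}

\begin{remark}
Let $c_1\le c_2$. By Theorems \ref{T1} and \ref{T3}, the averages generated from (S1) converge $Q$-linearly for all problems satisfying (SP) and (LC) if and only if $\lambda\le\lambda^*$. The same equivalence holds for Fej\'er monotonicity. Under (AL) the condition is $\lambda L\le\varphi/2$. For $c_1=c_2=c$ and
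\[
\frac{\varphi}{2\sqrt5\,c}<\lambda<\frac{\varphi}{4c},
\]
the $R$-linear rate proved in \cite{H} cannot be replaced by a $Q$-linear rate of the averages.
\end{remark}

\begin{remark}
Three points are not settled here. For $c_1>c_2$ we have proved only that $\lambda\le\lambda^*$ is sufficient. Without (AL), we do not know whether the fast alternative in Theorem \ref{T2}(i) can occur under (S2). Finally, our planar example has arbitrarily late and arbitrarily large increases of the error, but our example with infinitely many of them in one run is infinite-dimensional.
\end{remark}

\end{document}
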